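# A short proof of the uniqueness of multilinear decomposition of *N*-way arrays

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sidiropoulos and Bro showed that an irreducible $F$-component $N$-linear model is essentially unique if the k-ranks of its loading matrices add up to at least $2F+N-1$. This note gives a short, self-contained proof that treats all $N\ge 3$ at once, Kruskal's three-way case included. It uses no permutation lemma, no unfolding and no matroid theory. The main step transfers dimension from one mode to another, by a device borrowed from additive number theory, until only one mode is left to consider.

KEY WORDS: PARAFAC; multilinear decomposition; uniqueness; k-rank; Kruskal's theorem; Hadamard product; e-transform

## 1. INTRODUCTION

A matrix of rank 2 can be written as a sum of two rank-1 matrices in infinitely many ways. For every scalar $c$,

$$\mathbf a_1\mathbf b_1^{\mathrm T}+\mathbf a_2\mathbf b_2^{\mathrm T}=(\mathbf a_1+c\,\mathbf a_2)\mathbf b_1^{\mathrm T}+\mathbf a_2(\mathbf b_2-c\,\mathbf b_1)^{\mathrm T}$$

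Arrays with $N\ge 3$ modes behave differently. Take a complex $I_1\times\cdots\times I_N$ array with the *$F$-component $N$-linear decomposition*

$$\underline{\mathbf X}=\sum_{f=1}^F\underline{\mathbf X}_f,\qquad \underline{\mathbf X}_f=\mathbf a_f^{(1)}\circ\cdots\circ\mathbf a_f^{(N)} \tag{1}$$

where $\circ$ is the outer product. Collect the mode-$\delta$ profiles in the loading matrix $\mathbf A^{(\delta)}:=[\mathbf a_1^{(\delta)},\ldots,\mathbf a_F^{(\delta)}]$. If the columns of these matrices are non-zero and sufficiently independent, in the sense of condition (6) below, then $\underline{\mathbf X}$ determines the terms of (1) up to order. Kruskal [1] proved this for $N=3$. Sidiropoulos and Bro [2, Theorem 3] deduced the general case from his theorem by merging modes and bounding the k-rank of a Khatri–Rao product.

Several other proofs are known. Stegeman and Sidiropoulos [3] and Landsberg [4] shortened Kruskal's argument but kept his permutation lemma. Rhodes [5] used projections and simultaneous diagonalization instead. There are also algorithmic proofs [6,7] and a recent geometric proof of the three-way case [8].

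The closest work, and the simplest earlier proof for general $N$ known to me, is that of Lovitz and Petrov [9]. They subtract one decomposition from another, divide the resulting zero sum into blocks and count the terms in each block. That plan is followed here. Its difficulty lies in a lower bound on the size of a block (Lemma 2 below), which was conjectured by Lovitz [10]. Reference [9] obtains the bound from a *splitting theorem*, proved by means of ear decompositions of connected matroids.

The contribution of this note is a much shorter proof of that bound. Its tool is Dyson's e-transform, which Hou, Leung and Xiang [11] adapted to subspaces and Mirandola and Zémor [12] used to prove an analogue of Kneser's addition theorem for Hadamard products. Li and Liu [13, Theorem 2.5] recently derived from this analogue the case of Lemma 2 in which every proper subfamily of the terms is linearly independent. The step that appears to be new is to evaluate the zero sum at a single generic point *before* transforming. This produces a condition on scalars that the transform leaves untouched, so neither Kneser's theorem nor the splitting theorem is needed.

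Section 2 proves two lemmas, and Section 3 deduces the theorem. Neither relies on any cited result. Section 4 compares the argument with its predecessors. The Appendix, which is not needed for the theorem, recovers the splitting theorem over $\mathbb C$.

## 2. PRELIMINARIES

A *rank-1 array* is an outer product of $N$ non-zero vectors, called its *profiles*. The Hadamard (element-wise) product of $\mathbf u,\mathbf v\in\mathbb C^n$ is written $\mathbf u*\mathbf v$, and $\mathbf 1$ is the vector of ones.

***Definition 1***

The *k-rank* $k_{\mathbf A}$ of a matrix $\mathbf A$ with $F$ columns is the largest $k\le F$ such that any $k$ columns of $\mathbf A$ are linearly independent.

***Definition 2***

A non-empty list of rank-1 arrays is a *minimal zero sum* if it adds up to zero and no non-empty proper sublist does. Such a list has at least two terms.

The first lemma carries the weight of the argument.

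***Lemma 1 (transfer of dimension)***

Let $n\ge2$, and let $\boldsymbol\lambda\in\mathbb C^n$ satisfy

$$\sum_{j\in S}\lambda_j\ne0\quad\text{for every non-empty proper subset } S\subset\{1,\ldots,n\} \tag{2}$$

Let $U_1,\ldots,U_N$ be subspaces of $\mathbb C^n$, each containing $\mathbf 1$, such that

$$\boldsymbol\lambda^{\mathrm T}(\mathbf u_1*\cdots*\mathbf u_N)=0\quad\text{for all }\mathbf u_1\in U_1,\ldots,\mathbf u_N\in U_N \tag{3}$$

Then $\sum_{\delta=1}^N(\dim U_\delta-1)\le n-2$.

*Proof*

Use induction on $\dim U_2+\cdots+\dim U_N$. Putting $\mathbf u_2=\cdots=\mathbf u_N=\mathbf 1$ in (3) shows that $\boldsymbol\lambda^{\mathrm T}\mathbf u=0$ for all $\mathbf u\in U_1$. Since $\boldsymbol\lambda\neq\mathbf 0$, it follows that $\dim U_1\le n-1$. This proves the claim if $U_2,\ldots,U_N$ all have dimension 1.

Otherwise one of them, say $U_2$, contains a vector $\mathbf v$ whose entries take $m\ge2$ distinct values $c_1,\ldots,c_m$. The vector

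$$(\mathbf v-c_2\mathbf 1)*\cdots*(\mathbf v-c_m\mathbf 1)$$

equals a non-zero constant on $\{j:v_j=c_1\}$ and vanishes elsewhere. By (2) it is not annihilated by $\boldsymbol\lambda^{\mathrm T}$, so it lies outside $U_1$. As $\mathbf 1\in U_1$, the space $U_1$ therefore cannot be closed under multiplication by $\mathbf v$. Choose $\mathbf e\in U_1$ with $\mathbf e*\mathbf v\notin U_1$, and replace $U_1$ and $U_2$ by

$$U_1':=U_1+\mathbf e*U_2,\qquad U_2':=\{\mathbf w\in U_2:\ \mathbf e*\mathbf w\in U_1\} \tag{4}$$

This is the e-transform. It has the following properties.

- Both new spaces contain $\mathbf 1$, because $U_1\subseteq U_1'$ and $\mathbf e*\mathbf 1\in U_1$.
- Condition (3) still holds. Indeed, for $\mathbf u_1\in U_1$, $\mathbf u_2\in U_2$ and $\mathbf w\in U_2'$,
$$(\mathbf u_1+\mathbf e*\mathbf u_2)*\mathbf w=\mathbf u_1*\mathbf w+(\mathbf e*\mathbf w)*\mathbf u_2$$
and each term on the right is a vector of $U_1$ times a vector of $U_2$.
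- The total dimension is unchanged. Indeed, the linear map $\mathbf w\mapsto\mathbf e*\mathbf w+U_1$ sends $U_2$ onto $U_1'/U_1$ with kernel $U_2'$, so $\dim U_2-\dim U_2'=\dim U_1'-\dim U_1$.

Finally, $\dim U_2'<\dim U_2$ because $\mathbf v\notin U_2'$. The induction hypothesis, applied to $U_1',U_2',U_3,\ldots,U_N$, gives the claim. ■

The second lemma translates the first into a statement about arrays.

***Lemma 2 (size of a minimal zero sum)***

Let $\underline{\mathbf Z}_j=\mathbf z_j^{(1)}\circ\cdots\circ\mathbf z_j^{(N)}$, $j=1,\ldots,n$, be a minimal zero sum, and let $r_\delta:=\operatorname{rank}[\mathbf z_1^{(\delta)},\ldots,\mathbf z_n^{(\delta)}]$. Then

$$\sum_{\delta=1}^N(r_\delta-1)\le n-2 \tag{5}$$

*Proof*

For vectors $\mathbf p_\delta\in\mathbb C^{I_\delta}$, put $\lambda_j:=\prod_\delta\mathbf p_\delta^{\mathrm T}\mathbf z_j^{(\delta)}$. Then $\sum_{j\in S}\lambda_j$ is a polynomial in the entries of $\mathbf p_1,\ldots,\mathbf p_N$, and its coefficients are the entries of $\sum_{j\in S}\underline{\mathbf Z}_j$. By minimality it is a non-zero polynomial for every non-empty proper subset $S$. Fix $\mathbf p_1,\ldots,\mathbf p_N$ at which the product of these finitely many polynomials does not vanish. Then (2) holds. In particular, every $\lambda_j$ is non-zero, so one may define

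$$U_\delta:=\left\{\left[\frac{\mathbf q^{\mathrm T}\mathbf z_1^{(\delta)}}{\mathbf p_\delta^{\mathrm T}\mathbf z_1^{(\delta)}},\ \ldots,\ \frac{\mathbf q^{\mathrm T}\mathbf z_n^{(\delta)}}{\mathbf p_\delta^{\mathrm T}\mathbf z_n^{(\delta)}}\right]^{\mathrm T}:\ \mathbf q\in\mathbb C^{I_\delta}\right\}$$

This is the row space of $[\mathbf z_1^{(\delta)},\ldots,\mathbf z_n^{(\delta)}]$ after a non-zero scaling of each column, so it has dimension $r_\delta$. It contains $\mathbf 1$ (take $\mathbf q=\mathbf p_\delta$). If $\mathbf u_\delta\in U_\delta$ corresponds to $\mathbf q=\mathbf q_\delta$, then

$$\boldsymbol\lambda^{\mathrm T}(\mathbf u_1*\cdots*\mathbf u_N)=\sum_{j=1}^n\prod_{\delta=1}^N\mathbf q_\delta^{\mathrm T}\mathbf z_j^{(\delta)}=0$$

because $\sum_j\underline{\mathbf Z}_j=\underline{\mathbf 0}$. Lemma 1 now yields (5). ■

## 3. MAIN RESULT

***Theorem 1 (uniqueness of multilinear decomposition [1,2])***

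Suppose that no loading matrix of the model (1) has a zero column, and that

$$\sum_{\delta=1}^N k_{\mathbf A^{(\delta)}}\ge 2F+(N-1) \tag{6}$$

If $\underline{\mathbf X}=\underline{\mathbf Y}_1+\cdots+\underline{\mathbf Y}_G$ with rank-1 arrays $\underline{\mathbf Y}_g$ and $G\le F$, then $G=F$ and the $\underline{\mathbf Y}_g$ are the $\underline{\mathbf X}_f$ in some order.

Consequently $\underline{\mathbf X}$ has rank $F$, and $\mathbf A^{(1)},\ldots,\mathbf A^{(N)}$ are unique up to a common permutation of columns and a scaling of columns. The $N$ scale factors of each component have product 1.

*Proof*

Write $k_\delta:=k_{\mathbf A^{(\delta)}}$, so that $1\le k_\delta\le F$. Condition (6) says that $\sum_\delta(k_\delta-1)\ge2F-1$, which rules out $F=1$.

The list $\underline{\mathbf X}_1,\ldots,\underline{\mathbf X}_F,-\underline{\mathbf Y}_1,\ldots,-\underline{\mathbf Y}_G$ adds up to zero. Partition it into minimal zero sums, called *blocks*, by repeatedly removing a shortest non-empty sublist with sum zero. Consider a block that has $s$ terms from the first decomposition and $t$ from the second.

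If $s\le1$, then $s+t\ge2$ shows that either $t>s$ or $s=t=1$.

If $s\ge2$, let $r_\delta$ be the rank of the mode-$\delta$ profiles of the block. These include $s$ columns of $\mathbf A^{(\delta)}$, so

$$r_\delta-1\ \ge\ \min(k_\delta-1,\,s-1)\ \ge\ \frac{(k_\delta-1)(s-1)}{F-1}$$

The second inequality holds because $k_\delta-1$ and $s-1$ both lie between 0 and $F-1$. Summing over $\delta$ and applying Lemma 2 gives

$$s+t-2\ \ge\ \sum_{\delta=1}^N(r_\delta-1)\ \ge\ \frac{2F-1}{F-1}\,(s-1)\ >\ 2s-2 \tag{7}$$

and hence $t>s$.

Thus every block has either $t>s$ or $s=t=1$. But the differences $t-s$ add up to $G-F\le0$. So every block has $s=t=1$ and consists of a pair $\underline{\mathbf X}_f,-\underline{\mathbf Y}_g$ with $\underline{\mathbf X}_f=\underline{\mathbf Y}_g$. This proves the first assertion.

Now take any other $F$-component model of $\underline{\mathbf X}$ and apply the first assertion to its non-zero terms. All $F$ of its terms must be non-zero, and they are the $\underline{\mathbf X}_f$ in some order. Each non-zero mode-$\delta$ fibre of a rank-1 array is a multiple of its mode-$\delta$ profile. Equal rank-1 arrays therefore have proportional profiles in every mode, and the $N$ constants of proportionality multiply to 1. ■

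***Remark 1***

Theorem 3 of Reference [2] assumes (6) and irreducibility, meaning that $\underline{\mathbf X}$ has no representation with fewer than $F$ components. An irreducible model has no zero columns, so that result is contained in Theorem 1. Modes of k-rank 1 are allowed, and nothing is assumed about the k-ranks of the competing decomposition.

***Remark 2***

The k-ranks serve only to show that $\sum_\delta(r_\delta-1)>2s-2$ in (7). Let $\mathbf A_S^{(\delta)}$ consist of the columns of $\mathbf A^{(\delta)}$ indexed by $S$. The proof is then equally valid if (6) is replaced by

$$\sum_{\delta=1}^N\left(\operatorname{rank}\mathbf A_S^{(\delta)}-1\right)\ge2|S|-1\quad\text{for all }S\subseteq\{1,\ldots,F\}\text{ with }|S|\ge2$$

This is the more general uniqueness criterion of Lovitz and Petrov [9, Theorem 2].

***Remark 3***

The theorem holds over every field. The only special property of $\mathbb C$ used above is that a non-zero polynomial takes a non-zero value, and this is true in any infinite field. For a finite field, apply Lemma 2 over an infinite extension, which changes neither ranks nor minimal zero sums.

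## 4. CONCLUSIONS

The proof consists of one induction, one generic evaluation and one count. Compared with Reference [2], it needs neither Kruskal's theorem and the permutation lemma behind it, nor Sylvester's inequality, nor the Khatri–Rao bound. It matches whole terms, so the permutations of different modes never have to be reconciled.

Compared with Reference [9], it keeps the final count and replaces everything that leads up to it. That part of Reference [9] comprises the construction of an ear decomposition, a proof that connectedness passes to each mode, a rank estimate for the first circuit, a second estimate for each later ear, and an induction on the number of modes. Here the substitution (4) does all of this work.

The proof is also shorter than a route through Kneser's theorem. In References [12,13] the e-transform is accompanied by stabilizer algebras, bases of invertible vectors, the classification of subalgebras and a pigeonhole argument over many runs of the transform. Condition (2) makes all of these unnecessary, because it guarantees that a single run continues until $U_2,\ldots,U_N$ contain only constant vectors.

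## APPENDIX: The splitting theorem

Call a list of $n\ge2$ rank-1 arrays *connected* if, whenever it is divided into two non-empty parts, the spans of the parts share a non-zero array. Over $\mathbb C$, the splitting theorem [9, Theorem 4] is the following statement.

***Theorem 2 (splitting theorem)***

If the complex rank-1 arrays $\underline{\mathbf Z}_1,\ldots,\underline{\mathbf Z}_n$ form a connected list, and $r_\delta$ is the rank of their mode-$\delta$ profiles, then their span has dimension at least $1+\sum_\delta(r_\delta-1)$.

*Proof*

Let $R$ be the space of all $\boldsymbol\mu\in\mathbb C^n$ with $\sum_j\mu_j\underline{\mathbf Z}_j=\underline{\mathbf 0}$. By connectedness, for each non-empty proper subset $S$ the equation $\sum_{j\in S}\mu_j\underline{\mathbf Z}_j=\underline{\mathbf 0}$ defines a proper subspace of $R$. Choose $\boldsymbol\mu\in R$ outside these finitely many subspaces. Then every $\mu_j$ is non-zero, and the arrays $\mu_j\underline{\mathbf Z}_j$ form a minimal zero sum. Replace $\underline{\mathbf Z}_j$ by $\mu_j\underline{\mathbf Z}_j$, which changes neither the span nor the ranks.

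Construct $\boldsymbol\lambda$ and $U_1,\ldots,U_N$ as in Lemma 2, and let $W$ be the span of all products $\mathbf u_1*\cdots*\mathbf u_N$ with $\mathbf u_\delta\in U_\delta$. Then $W$ is the row space of the matrix with columns $\operatorname{vec}(\underline{\mathbf Z}_j)/\lambda_j$, so it has the same dimension as the span of the arrays.

Each application of (4) keeps all the products inside $W$ and preserves the total dimension. When the process stops, $U_2,\ldots,U_N$ are spanned by $\mathbf 1$. The final $U_1$ is therefore a subspace of $W$ of dimension $1+\sum_\delta(r_\delta-1)$. ■
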